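# Bayesian nonparametric estimation from arbitrarily censored data in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is drawn from a distribution function $F$ whose prior is neutral to the right. Some observations are exact or right censored, and $m$ others are known only to lie in arbitrary intervals. For $m=0$ the posterior moment generating function was found by Ferguson and Phadia. We show that, for every such prior and every pattern of intervals, it can be obtained with relative error $\varepsilon$ from $O(m^2)$ values of their formula and $\exp\{O(m^{1/3}\log^{2/3}(m/\varepsilon)\log m)\}$ operations on real numbers. The cells containing the censored observations can be sampled exactly from their posterior law in $\exp\{O(m^{1/3}\log^{5/3}m)\}$ expected operations. Under the randomized exponential time hypothesis the exponent $1/3$ cannot be lowered in the worst case, either for sampling or for finding the Bayes estimate to within $1/m$. This lower bound holds for each prior in a class that contains standard Dirichlet, gamma and simple homogeneous processes.

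*Key words and phrases.* Process neutral to the right, interval censoring, survival function, Dirichlet process, exact sampling, exponential time hypothesis.

## 1. Introduction and summary

We consider the estimation of a distribution function $F$ from a sample some of whose members are known only to lie in given intervals. Such data arise in bioassay and in studies where subjects are inspected periodically. The intervals may overlap in any way.

Ferguson and Phadia [8] treated right censoring with the priors neutral to the right of Doksum [5]. Their main theorem expresses the posterior moment generating function as a product with one factor for each distinct observation. They noted that their methods do not cover samples censored on both sides. The theory for right censoring was carried further by Hjort [12], Walker and Muliere [19] and James [14].

For other kinds of censoring, Ammann [1] found posterior Laplace transforms from quantal response data, and Zhou [20] gave an explicit Bayes estimate from interval censored data under a Dirichlet prior. Multiplying out the likelihood of $m$ intervals always gives a formula, but it has $2^m$ terms. Simulation methods are due to Doss [6] and, for binary responses, to Christensen [3]. In counting the orderings consistent with interval censored data, Loots [17] recently evaluated an integral of the kind needed here, for gamma variables. The cost is polynomial for special patterns, such as left and right censoring, but in general it is exponential in the number of distinct right endpoints among the intervals open at one time. We know of no earlier subexponential bound for general patterns.

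The main object of this paper is to extend the theorem of Ferguson and Phadia to all patterns of censoring, with no further condition on the prior, at a cost of $\exp\{m^{1/3+o(1)}\}$. The result is stated in Section 2. It rests on a method of integrating the likelihood, which is given in Section 3. Each interval's contribution is split into two positive terms, of which the second is at most $s^{-2}$ times the first. Only about $m/s^2$ intervals need to take the second term, and each resulting product can be integrated by a recursion with about $e^{s}$ states, apart from logarithmic factors in the exponent. The two costs balance at $s=m^{1/3}$.

The separation of near and far pairs on dyadic grids used there is borrowed from the fast multipole method [11], and the states resemble the exponential histograms of [4]. A similar balance between the cost of a discretization and its squared error gives the cube root in monotone estimation [2] and in an algorithm of Liu and Yin [16] for counting independent sets in bipartite graphs.

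In Section 4 we show, under a standard hypothesis of complexity theory and two conditions on the prior, that the exponent $1/3$ is the best possible. Section 5 applies the results to the three processes studied in [8].

## 2. Bayesian estimation with arbitrary censoring

### 2.1. Right censored samples

A random distribution function is *neutral to the right* if $F(t)=1-e^{-Y_t}$, where $Y$ is nondecreasing and right continuous, has independent increments in $[0,\infty]$, and has limits $0$ and $\infty$ at the two ends of the line. Write $M_t(\theta)=Ee^{-\theta Y_t}$ and $M_t^-(\theta)=\lim_{s\uparrow t}M_s(\theta)$, with $M_t(0)=1$.

Consider data of the forms $X=u$, $X>u$ and $X\ge u$, with distinct values $u_1<\dots<u_k$. Let $\delta_i$ and $\lambda_i$ count the observations $X=u_i$ and $X>u_i$. Let $h_i$ be the number of recorded values exceeding $u_i$, let $h_0$ be the sample size, and let $j(t)=\#\{i:u_i\le t\}$.

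If $u$ is a fixed point of discontinuity of $Y$, with jump distribution $G_u$, put $C_u(a,b)=\int e^{-as}(1-e^{-s})^b\,dG_u(s)$. Otherwise put $C_u(a,0)=1$ and $C_u(a,b)=\int e^{-as}(1-e^{-s})^{b-1}dH_u(s)$ for $b\ge1$, where $H_u$ is the law of the jump at $u$ given a single observation $X=u$.

**Theorem 1** (Ferguson and Phadia [8, Theorem 4]). *Given such data, $F$ is again neutral to the right, and the moment generating function of $Y_t$ is*

$$
M_t^*(\theta)=\frac{M_t(\theta+h_{j(t)})}{M_t(h_{j(t)})}\prod_{i\le j(t)}\frac{M^-_{u_i}(\theta+h_{i-1})\,C_{u_i}(\theta+h_i+\lambda_i,\delta_i)\,M_{u_i}(h_i)}{M^-_{u_i}(h_{i-1})\,C_{u_i}(h_i+\lambda_i,\delta_i)\,M_{u_i}(\theta+h_i)}.\tag{2.1}
$$

### 2.2. Interval censored samples

Suppose that, besides data of the above kind, we learn that $X_j\in A_j$ for $m$ further members of the sample. The $A_j$ are arbitrary intervals, bounded or not, with either type of endpoint. We assume that this event has positive probability given the other data.

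Let $A_j^*$ be the smallest interval that contains $A_j$ and is unbounded to the right. Replacing each $A_j$ by $A_j^*$ gives a right censored sample. Let $\Pi^*$ be the posterior that Theorem 1 assigns to it, with expectation $E^*$ and moment generating function $M^*$.

Fix $t$. Cut the line at both ends of each $A_j$ and just after $t$. This gives *cells* $D_1<\dots<D_K$, with $K\le 2m+2$. A set of consecutive indices will be called a *run*. Each $A_j$ is the union of the cells in a run $I_j=\{a_j+1,\dots,b_j\}$.

Let $W_i$ be the increment of $Y$ over $D_i$, and let $V_i=1-e^{-W_i}$. Under $\Pi^*$ these variables are independent, $V_K=1$, and

$$F(D_i)=V_i\prod_{k<i}(1-V_k).$$

The numbers $\mu_i(\theta)=E^*e^{-\theta W_i}$ are ratios of values of (2.1) or its left limits. For instance, $\mu_i=M_b^*/M_a^*$ if $D_i=(a,b]$. We set $\mu_i(0)=1$, and take $W_i=\infty$ if $Y$ is almost surely infinite before $D_i$.

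Write $g(x)=1-e^{-x}$ and $w(I)=\sum_{i\in I}w_i$, and define

$$
L(w)=\prod_{j=1}^m g(w(I_j)),\qquad Z_\theta=E^*\big[e^{-\theta Y_t}L(W)\big],\qquad Z_0=E^*L(W).\tag{2.2}
$$

### 2.3. The general case

By an *operation* we mean an arithmetic operation or comparison of real numbers, an evaluation of $\exp$ or $\log$, or a uniform random draw. We also allow one extraction of the real roots of a polynomial for each quadrature rule used below. Bit operations are discussed in Remark 1. Put

$$
T(m,\varepsilon)=\exp\{C\,m^{1/3}(\log(m/\varepsilon))^{2/3}\log m\},
$$

where $C$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $F$ be any random distribution function neutral to the right, and let the data be as in subsection 2.2. Let $\theta>0$.*

(a) *The posterior has density $L(W)/Z_0$ with respect to $\Pi^*$, and $M_t(\theta\mid\text{data})=Z_\theta/Z_0$.*

(b) *Let $m\ge2$ and $0<\varepsilon\le\frac12$. From the $O(m^2)$ numbers $\mu_i(k)$ and $\mu_i(\theta+k)$, $0\le k\le m+1$, a deterministic algorithm finds $M_t(\theta\mid\text{data})$ to within a factor $(1-\varepsilon)^{\pm1}$ in at most $T(m,\varepsilon)$ operations.*

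(c) *Let $m\ge2$, and let $\kappa_j$ be the index of the cell containing $X_j$. From the numbers $\mu_i(k)$, the vector $\kappa=(\kappa_1,\dots,\kappa_m)$ can be drawn exactly from its posterior law in an expected number of operations $\exp\{O(m^{1/3}\log^{5/3}m)\}$. Given $\kappa$ and the data, the increment processes of $Y$ in the different cells are independent. The $i$th has density proportional to $V_i^{d_i}(1-V_i)^{e_i}$ with respect to its law under $\Pi^*$, where $d_i=\#\{j:\kappa_j=i\}$ and $e_i=\#\{j:a_j<i<\kappa_j\}$.*

For $m=0$, part (a) is Theorem 1. Part (a) and the last assertion of (c) are elementary. What is new is the bounds, which do not depend on the prior or on the intervals. They follow from the next proposition, which is proved in Section 3.

**Proposition.** *Let $m\ge2$, $K\le2m+2$ and $0<\varepsilon\le\frac12$. Let $L$ be a product as in (2.2) over at most $m$ runs, and let $\nu_1,\dots,\nu_K$ be finite measures on $[0,\infty]$, each supported on at most $m+1$ points. Put $Z=\int L\,d(\nu_1\times\dots\times\nu_K)$. Then a number $\tilde Z$ with $(1-\varepsilon)Z\le\tilde Z\le Z$ can be found deterministically in at most $T(m,\varepsilon)$ operations.*

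**Proof of Theorem 2.** Since $F(A_j)=F(A_j^*)\,g(W(I_j))$, the likelihood is $L(W)$ times the likelihood that led to $\Pi^*$. This proves (a).

For (b), note that $Z_\theta$ is the integral of $L$ against a product of measures $\nu_i$. Here $\nu_i$ is the law of $W_i$, multiplied by $e^{-\theta w}$ if $D_i\subset(-\infty,t]$. The moments of $e^{-w}$ under $\nu_i$ are therefore the numbers $\mu_i(\theta+k)$ or $\mu_i(k)$.

A finite measure on $[0,1]$ has a Gauss rule with at most $\lfloor m/2\rfloor+1$ nodes in $[0,1]$, with positive weights, that is exact for polynomials of degree $m$ (see [10]). The rule is found from the moments of orders $0,\dots,m+1$ by orthogonalization, one extraction of roots and the solution of a linear system. If the measure has fewer support points than this, the orthogonalization stops early and the rule is the measure itself.

Now $L$ is a polynomial of degree at most $m$ in each $e^{-w_i}$. Hence each $\nu_i$ may be replaced by its Gauss rule in the variable $e^{-w}$ without changing $Z_\theta$. The same holds for $Z_0$. Two applications of the Proposition give (b).

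For (c), write

$$g(W(I_j))=\sum_{i\in I_j}V_i\prod_{a_j<k<i}(1-V_k).$$

The $i$th term is $F(D_i)/F(A_j^*)$. This gives the stated conditional law, and shows that $\kappa$ has posterior probability $\pi(\kappa)=\omega(\kappa)/Z_0$, where

$$\omega(\kappa)=\prod_iE^*\big[V_i^{d_i}(1-V_i)^{e_i}\big].$$

We now use the passage from counting to sampling of Jerrum, Valiant and Vazirani [15]. The sum of $\omega$ over all vectors that begin with $\kappa_1,\dots,\kappa_j$ is an integral of the type in the Proposition. Indeed, the Gauss rules are still exact, and the terms chosen for the first $j$ intervals can be absorbed in their weights.

Take $\varepsilon=1/(2m+2)$, and draw $\kappa_1,\kappa_2,\dots$ in turn with probabilities proportional to the approximations of these sums. The resulting law $Q$ satisfies $Q(\kappa)\ge(1-\varepsilon)^m\pi(\kappa)$. Accept the draw with probability

$$(1-\varepsilon)^{m+1}\frac{\omega(\kappa)}{\tilde Z_0\,Q(\kappa)}\le1,$$

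and otherwise start again. An accepted draw has law $\pi$, and each trial is accepted with probability at least $(1-\varepsilon)^{m+1}\ge\frac12$. ∎

**Corollary.** *Under squared error loss the Bayes estimate of $1-F(t)$ is $Z_1/Z_0$. For each fixed $a>0$ it can be found with relative error $m^{-a}$ from $O(m^2)$ values of (2.1) and its left limits, in $\exp\{O(m^{1/3}\log^{5/3}m)\}$ operations.*

## 3. Integration of the likelihood

### 3.1. Splitting one factor

Fix integers $s,\bar y\ge1$ and a real $c>0$, and write $g_c(x)=g(cx)$. Let $0\le x<y\le\bar y$ be integers. For $d=1,2,4,\dots$, let $n_d$ be the number of multiples of $d$ in $(x,y]$. Then $n_{2d}\le n_d\le2n_{2d}+1$.

Choose the largest $d$ with $n_d\ge s+1$, or $d=1$ if there is none. In either case $n_d\le2s+1$. Put $p=d\lfloor x/d\rfloor$ and $q=d\lfloor y/d\rfloor$. If $d=1$, then $p=x$ and $q=y$. Otherwise $x-p<d$, $y-q<d$ and $q-x>sd$. So in all cases

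$$
p\le x<q\le y,\qquad \max(x-p,\;y-q)\le (q-x)/s.\tag{3.1}
$$

Define

$$
f^0(x,y)=\frac{g_c(q-x)}{g_c(q-p)}\cdot g_c(y-p),\qquad
f^1(x,y)=\frac{e^{-c(q-x)}g_c(x-p)}{g_c(q-p)}\cdot g_c(y-q).\tag{3.2}
$$

In each product, the *left factor* depends only on $(x,p,q)$ and the *right factor* only on $(y,p,q)$.

Call $\gamma\in\{1,\dots,\bar y\}$ a *landmark* of $x$ if $|\gamma-x|\le(2s+2)d'$ for some power of two $d'\ge1$ that divides $\gamma$. Let $\mathcal G(x)$ be the set of landmarks of $x$. It has at most $(4s+5)(1+\log_2\bar y)$ elements, and

$$
\gamma\in\mathcal G(x)\ \text{ implies }\ \gamma\in\mathcal G(x')\ \text{ for every $x'$ between $x$ and $\gamma$, inclusive.}\tag{3.3}
$$

**Lemma 1.** (a) *$f^0+f^1=g_c(y-x)$ and $0\le f^1\le s^{-2}f^0$.*

(b) *The pair $(p,q)$ is determined by $x$ and $\mathcal G(x)\cap(x,y]$. It is also determined by $y$ and $\mathcal G(y)\cap(x,y]$.*

**Proof.** Put $P=e^{-c(x-p)}$, $Q=e^{-c(q-x)}$ and $R=e^{-c(y-q)}$. The equality in (a) is

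$$(1-Q)(1-PQR)+Q(1-P)(1-R)=(1-PQ)(1-QR),$$

a form of Ptolemy's identity, which is checked by expansion. With $u=c(q-x)$, (3.1) gives

$$
\frac{f^1}{f^0}=\frac{Q(1-P)(1-R)}{(1-Q)(1-PQR)}\le\frac{e^{-u}(u/s)^2}{(1-e^{-u})^2}=\frac1{s^2}\Big(\frac{u}{2\sinh(u/2)}\Big)^2\le\frac1{s^2}.
$$

For (b), the first $2s+2$ multiples of $d'$ above $x$ are landmarks of $x$ unless they exceed $\bar y$. So the given information determines $\min(n_{d'},2s+2)$ for every $d'$. It therefore determines $d$, $n_d$, $p$ and $q=p+dn_d$. For $y$, use the last $2s+2$ multiples of $d'$ not exceeding $y$. ∎

### 3.2. Increments on one scale

Fix an integer $B\ge2$ and put $\bar y=KB^2$. Fix also a set $J$ of indices of intervals, and write $f_j=f^1$ for $j\in J$ and $f_j=f^0$ for $j\notin J$.

Let $R=\{l+1,\dots,r\}$ be a run and let $z\in\{0,\dots,B^2-1\}^R$. Put $y_i=z_{l+1}+\dots+z_i$ for $l\le i\le r$. Call $i$ *large* if $z_i\ge B$. Call $j$ *active* if $I_j\subset R$ and $I_j$ contains a large index. Define

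$$\Phi_{c,R}(z)=\prod_{j\text{ active}}f_j(y_{a_j},y_{b_j}).$$

**Lemma 2.** *There are explicit nonnegative square matrices $T_i(z_i)$ and vectors $\mathbf u,\mathbf u'$, of dimension $\exp\{O(s\log\bar y\,\log(K+1))\}$, such that for all $z$,*

$$\Phi_{c,R}(z)=\mathbf u^{\mathsf T}\,T_{l+1}(z_{l+1})\cdots T_r(z_r)\,\mathbf u'.$$

**Proof.** For $\gamma\ge1$ let $\tau(\gamma)=\min\{i\in R:y_i\ge\gamma\}$, with $\min\emptyset=\infty$. The *true state* at position $i$ consists of $y_i$, the restriction of $\tau$ to $\mathcal G(y_i)$, the last large index $\le i$ (or $-\infty$), and the first large index $>i$ (or $\infty$).

The matrices are indexed by all quadruples $(x,\phi,e_-,e_+)$ of this form. That is, $0\le x\le\bar y$, $\phi$ maps $\mathcal G(x)$ into $R\cup\{\infty\}$, $e_-\in R\cup\{-\infty\}$ and $e_+\in R\cup\{\infty\}$. Their number is as stated. Allow a step at index $i$ from $(x,\phi,e_-,e_+)$ to $(x',\phi',e_-',e_+')$ when all of the following hold:

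1. $x'=x+z_i$.
2. $\phi$ and $\phi'$ agree where both are defined, and each equals $i$ at all points of its domain in $(x,x']$.
3. If $i$ is large, then $e_+=e_-'=i$. Otherwise $(e_-,e_+)=(e_-',e_+')$.

Let $\mathbf u$ be the indicator of the states with $x=0$ and $e_-=-\infty$. Let $\mathbf u'$ be the indicator of the states with $e_+=\infty$ and with $\phi=\infty$ at all landmarks above $x$.

The true states form an allowed path from the first set to the second. We claim that there is no other. Rules 1 and 3 and the end conditions force the values of $x$, $e_-$ and $e_+$. Let $\gamma\in\mathcal G(y_i)$.

If $\gamma>y_i$, then by (3.3) $\gamma$ remains a landmark at all later positions before $\tau(\gamma)$. Rule 2 carries its value forward, either to the step $\tau(\gamma)$, where that value must be $\tau(\gamma)$, or to position $r$, where it must be $\infty$. If $\gamma\le y_i$, its value is carried backward in the same way to position $\tau(\gamma)$, where it must be $\tau(\gamma)$. This proves the claim.

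It remains to attach weights. Let $I_j\subset R$. Then $j$ is active if and only if $e_+\le b_j$ at position $a_j$, and also if and only if $e_->a_j$ at position $b_j$. Moreover, $\gamma\in(y_{a_j},y_{b_j}]$ if and only if $a_j<\tau(\gamma)\le b_j$. By Lemma 1(b), the true state at $a_j$ thus determines the left factor of $f_j$, and the true state at $b_j$ determines its right factor.

Let the entry of $T_i(z_i)$ for an allowed step be the product of the left factors of the active $j$ with $a_j=i-1$ and the right factors of the active $j$ with $b_j=i$. Set the entry equal to zero if the step is not allowed, or if this prescription is undefined, which cannot happen for true states. Only the true path contributes to the matrix product, and its weight is $\Phi_{c,R}(z)$. ∎

### 3.3. Increments on arbitrary scales

Since nothing is assumed about the prior, the atoms of the $\nu_i$ may differ by arbitrarily many orders of magnitude. We sort them into classes, in such a way that only neighboring classes interact.

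**Proof of the Proposition.** Put $\lambda=\log(m/\varepsilon)$. If $\lambda>m$, multiply out $L$ and integrate its at most $2^m$ terms exactly. This is within the bound. So assume $\lambda\le m$, and set

$$
s=\lceil(m/\lambda)^{1/3}\rceil,\qquad r_0=\lceil 2em/s^2+\log_2(3/\varepsilon)\rceil,\qquad B=\lceil3mK/\varepsilon\rceil.
$$

Both $s\lambda$ and $r_0$ are $O(m^{1/3}\lambda^{2/3})$, and $\log\bar y=O(\lambda)$.

*Step 1: rounding.* Move every atom above $\log(3m/\varepsilon)$ down to that value. This multiplies each factor of $L$ by a number in $[1-\varepsilon/(3m),1]$.

Let $\beta_1$ be the least positive atom of any $\nu_i$, and let $\beta_{k+1}$ be the least atom that is at least $B\beta_k$. The sequence ends at some index $\bar k\le K(m+1)$. An atom $w$ has *class* $k\ge1$ if $\beta_k\le w<B\beta_k$, and class $0$ if $w=0$.

For $w$ of class at most $k$, put $z^k(w)=\lfloor Bw/\beta_k\rfloor$. This integer is less than $B^2$, so it can be found with $O(\log B)$ comparisons. It is at least $B$ exactly when $w$ has class $k$. Also

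$$
z^{k+1}(w)=0\quad\text{if $w$ has class at most }k-1.\tag{3.4}
$$

Fix a vector $w$ of atoms and an interval $j$. Let $k$ be the highest class occurring in $I_j$. If $k=0$, put $f_j^0(w)=f_j^1(w)=0$. Otherwise let $R$ be the maximal run containing $I_j$ in which all classes are at most $k$. Form the partial sums $y_i$ of the $z^k(w_i)$ along $R$. Let $f_j^0(w)$ and $f_j^1(w)$ be the values of (3.2) at $(y_{a_j},y_{b_j})$, with $c=\beta_k/B$.

Since $w(I_j)\ge\beta_k$, we have $(1-K/B)\,w(I_j)\le c\,(y_{b_j}-y_{a_j})\le w(I_j)$. By Lemma 1 and the concavity of $g$,

$$
\Big(1-\frac{\varepsilon}{3m}\Big)g(w(I_j))\le f_j^0(w)+f_j^1(w)\le g(w(I_j)).\tag{3.5}
$$

*Step 2: truncation.* Put $\Lambda^J(w)=\prod_{j\in J}f_j^1(w)\prod_{j\notin J}f_j^0(w)$, so that $\sum_J\Lambda^J=\prod_j(f_j^0+f_j^1)$. When this sum is positive, the share of the sets with $|J|\ge r_0$ is the probability that at least $r_0$ of at most $m$ independent events occur, each of which has probability at most $s^{-2}$. That share is at most

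$$\binom m{r_0}s^{-2r_0}\le\Big(\frac{em}{r_0s^2}\Big)^{r_0}\le2^{-r_0}\le\frac\varepsilon3.$$

Together with Step 1, this shows that

$$\tilde Z=\sum_{|J|<r_0}\int\Lambda^J\,d(\nu_1\times\dots\times\nu_K),$$

computed with the moved atoms, lies in $[(1-\varepsilon)Z,Z]$. The sum has at most $(m+1)^{r_0}$ terms.

*Step 3: exact integration of one term.* Fix $J$. For a run $R$ and a vector $w$ on $R$ with all classes at most $k$, define $\Lambda_k(R,w)$ as follows. Let $\Lambda_0(R,w)$ be $0$ if $R$ contains some $I_j$, and $1$ otherwise. For $k\ge1$ let

$$
\Lambda_k(R,w)=\Phi_{\beta_k/B,R}(z^k(w))\prod_{R'}\Lambda_{k-1}(R',w),\tag{3.6}
$$

where $R'$ ranges over the maximal runs in $R$ with all classes at most $k-1$. An interval whose highest class is $k$ contributes to this recursion exactly once, at level $k$. Hence $\Lambda^J(w)=\Lambda_{\bar k}(\{1,\dots,K\},w)$.

Let $T_i^{k,R}$, $\mathbf u$ and $\mathbf u'$ be given by Lemma 2 for $\Phi_{\beta_k/B,R}$. For $k=\bar k+1$, let all the matrices be the scalar $1$. For runs $R\subset R^+$ define the matrix

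$$
G_k(R^+,R)=\sum_w\Big(\prod_{i\in R}\nu_i\{w_i\}\Big)\Lambda_k(R,w)\prod_{i\in R}T_i^{k+1,R^+}(z^{k+1}(w_i)).
$$

The sum is over vectors of atoms on $R$ with all classes at most $k$, and matrix products are taken in increasing order of $i$. The integral we need is $G_{\bar k}$ with $R=R^+=\{1,\dots,K\}$. The sum defining $G_0$ has at most one term.

Let $k\ge1$ and $R=\{l+1,\dots,r\}$. For $i\in R$ and runs $R'\subset R$, put

$$
P_i=\sum_{w\text{ of class }k}\nu_i\{w\}\;T_i^{k,R}(z^k(w))\otimes T_i^{k+1,R^+}(z^{k+1}(w)),
$$

$$
Q(R')=G_{k-1}(R,R')\otimes\prod_{i\in R'}T_i^{k+1,R^+}(0),\qquad Q(\emptyset)=I.
$$

Insert (3.6) and Lemma 2 in the definition of $G_k$. Group the terms according to the positions $i_1<\dots<i_n$ of class $k$, and let $R_0,\dots,R_n$ be the runs, possibly empty, into which these positions divide $R$. On those runs the matrices of level $k+1$ do not depend on $w$, by (3.4). Summing over $w$ therefore gives

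$$
G_k(R^+,R)=(\mathbf u^{\mathsf T}\otimes I)\Big[\sum_{n\ge0}\ \sum_{i_1<\dots<i_n}Q(R_0)P_{i_1}Q(R_1)\cdots P_{i_n}Q(R_n)\Big](\mathbf u'\otimes I).
$$

The bracket equals $S_r$, where $S_l=I$ and

$$S_i=Q(\{l+1,\dots,i\})+\sum_{l<i'\le i}S_{i'-1}\,P_{i'}\,Q(\{i'+1,\dots,i\}).$$

There are at most $(\bar k+1)K^4$ matrices $G_k(R^+,R)$. Thus one term of $\tilde Z$ requires a number of matrix sums and products that is polynomial in $m$, and the matrices have dimension $\exp\{O(s\lambda\log m)\}$. Multiplying by the number $(m+1)^{r_0}$ of terms gives the bound $T(m,\varepsilon)$. ∎

**Remark 1.** If the moments used in Theorem 2 are rational, its bounds hold for bit operations, up to a factor polynomial in the length of the input.

Indeed, the Gauss nodes and weights are then algebraic numbers whose degrees and logarithmic heights are polynomially bounded. So the nodes $0$ and $1$ can be recognized, and the other atoms $w$ and the weights can be rounded to dyadic rationals with any relative error $\eta$, in time polynomial in the input length and $\log(1/\eta)$. By the concavity of $g$, this changes $Z$ by a factor within $(1\pm\eta)^{m+K}$. Step 3 uses only sums and products of nonnegative numbers, and each term contains $O(m)$ factors from (3.2), which may be rounded in the same way. It suffices to take $\eta$ to be a small multiple of $\varepsilon/m$ and to round downward. When $\lambda>m$, the expansion is carried out exactly on the rational moments.

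## 4. A lower bound

In this section the prior is fixed. We assume that $Y_0=0$ and that there are positive constants $t_0,c_0,C_0$ such that, for $0\le a<b\le t_0$,

$$
E\big[1-e^{-(Y_b-Y_a)}\big]\le C_0(b-a),\tag{4.1}
$$

$$
\text{the Lévy measure of $Y_b-Y_a$ is at least $c_0(b-a)\,dz$ on $(0,1]$.}\tag{4.2}
$$

Condition (4.1) excludes fixed discontinuities in $(0,t_0]$, so that (4.2) is meaningful.

The *randomized exponential time hypothesis* is the form of the hypothesis of [13] which asserts that no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$. We use the following consequence of Dinur's PCP theorem, given by Fotakis, Lampis and Paschos [9, Theorem 6.1]. There are constants $\chi_1>\chi_0$ such that, for every $\eta>0$, the hypothesis excludes an algorithm of time $2^{N^{1-\eta}}$ that distinguishes 5-regular graphs on $N$ vertices having a cut with a fraction at least $\chi_1$ of the edges from those in which every cut has a fraction at most $\chi_0$. Their reduction is deterministic, so it applies to randomized algorithms as well.

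**Theorem 3.** *Let the prior satisfy $Y_0=0$, (4.1) and (4.2), and assume the randomized exponential time hypothesis. Let $0<\eta<1/3$. Then no randomized Turing machine with expected running time $O(\exp(m^{1/3-\eta}))$ performs either of the following tasks for all samples of $m$ intervals:*

(a) *given $t$, to find $E(1-F(t)\mid\text{data})$ to within $1/m$, with probability at least $2/3$;*

(b) *to draw the cells containing $X_1,\dots,X_m$ from a law within total variation distance $1/4$ of their posterior law.*

*This remains true if $t$ and the finite endpoints are rationals with $O(\log^3m)$ digits.*

We first construct a sample from a graph, and then show in Lemma 3 that the posterior finds a nearly maximal cut.

### 4.1. The sample

Take a 5-regular graph on $\{1,\dots,N\}$ with edge set $\mathsf E$. All asymptotic statements refer to $N\to\infty$ and are uniform in the graph. Put

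$$\ell=\lceil\log N\rceil,\qquad U=8N\ell,\qquad c_v=\tfrac14+v\ell/U,\qquad\rho=N^{-3},$$

and let $\delta$ be a power of $1/2$ with $\log(1/\delta)=16\ell^3+O(1)$.

Vertex $v$ receives three times $t_{v1}<t_{v2}<t_{v3}$, at spacing $\delta$. The two cells between them are called *short*. The time $t_{v1}$ lies $N^{-4}$ beyond $t_{v-1,3}$, where $t_{03}=0$. For large $N$ all these times are in $(0,t_0]$. Write

$$x_v=\big(U(F(t_{vi})-c_v)\big)_{i=1,2,3},\qquad \xi=(-4,0,4),\qquad x^+=(-4,2,2),\qquad x^-=(-2,-2,4).$$

The sample consists of groups. In a group of size $n$, the line $(0,\infty)$ is divided into two or three intervals, and exactly $nq_i$ observations are censored to the $i$th. If $p_i$ is the mass that $F$ gives to that interval, the likelihood of the group is proportional to $e^{-n\mathrm{KL}(q,p)}$, where $\mathrm{KL}(q,p)=\sum q_i\log(q_i/p_i)\ge0$. Below, each $n$ is a multiple of $U$ and each $Uq_i$ is an integer.

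*Vertex groups.* For each $(v,i)$, divide at $t_{vi}$. Take $q_1=c_v+\xi_i/U$, $q_2=1-q_1$ and $n=U\lceil2\ell^3Uq_1q_2\rceil$. Let $\mathcal E_v$ be the sum of the three quantities $n\mathrm{KL}$ belonging to $v$. By Taylor's formula, uniformly for bounded $x_v$,

$$
\mathcal E_v=\ell^3|x_v-\xi|^2+o(1).\tag{4.3}
$$

*Edge groups.* For an edge $e=\{v,w\}$ with $v<w$, divide at $t_{v2}$ and $t_{w1}$. Take $q_1=c_v$, $q_2=c_w-c_v-3/U$, $q_3=1-q_1-q_2$ and $n=2\ell^2U^2q_2$. Let $\mathcal E_e=n\mathrm{KL}$, and put $a=x_{v2}$ and $b=x_{w1}+3$. Since $Uq_2\ge\ell-3$, Taylor's formula gives, uniformly for bounded $a$ and $b$,

$$\mathcal E_e=\ell^2\Big[\frac{q_2}{q_1}a^2+(b-a)^2+\frac{q_2}{q_3}b^2+o(1)\Big].$$

Suppose that $x_v=x^{\sigma_v}+o(1)$ and $x_w=x^{\sigma_w}+o(1)$, for signs $\sigma_v,\sigma_w$. Then $a=2\sigma_v+o(1)$ and $b=-\sigma_w+o(1)$, so

$$
\mathcal E_e=\ell^2[\beta_e+4\sigma_v\sigma_w+o(1)],\qquad \beta_e=5+4q_2/q_1+q_2/q_3\le8.\tag{4.4}
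$$

The likelihood of the whole sample is proportional to $e^{-\mathcal E}$, where $\mathcal E=\sum_v\mathcal E_v+\sum_e\mathcal E_e$. The sample size $m$ is of exact order $N\ell^3U^2$, that is, of order $N^3\ell^5$.

### 4.2. The posterior

Let $\sigma_v=1$ if $x_{v2}\ge0$, and $\sigma_v=-1$ otherwise. Let $\mathrm{cut}(\sigma)$ be the number of edges joining opposite signs, and let $\mathrm{cut}^*$ be its maximum over all sign vectors. Let $d_v$ be the Euclidean distance from $x_v$ to $\{x^+,x^-\}$. Call $v$ *irregular* if $d_v>\ell^{-1/4}$, and let $N_1$ be the number of irregular vertices.

**Lemma 3.** *For every fixed $\zeta>0$, the posterior probability that $\mathrm{cut}(\sigma)\ge\mathrm{cut}^*-\zeta N$ and $N_1\le\zeta N$ tends to one.*

**Proof.** Let $k_v\in\{0,1,2\}$ be the number of short cells of $v$ to which $F$ gives mass greater than $\rho$. We claim that, uniformly in $F$,

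$$
\mathcal E_v+16\ell^3k_v\ge\ell^3[24+\min(8,d_v^2)]-o(1).\tag{4.5}
$$

If a coordinate of $x_v-\xi$ has modulus at least $6$, then $\mathcal E_v\ge36\ell^3-o(1)$, by (4.3) and the convexity of $\mathrm{KL}$ in $p$. Otherwise (4.3) applies directly. Across a short cell of mass at most $\rho$, the coordinates of $x_v$ differ by at most $U\rho=o(\ell^{-3})$. There are three cases.

- If $k_v=2$, the left side of (4.5) is at least $32\ell^3$.
- If $k_v=0$, then $x_v$ is within $O(U\rho)$ of the line $x_1=x_2=x_3$, whose squared distance from $\xi$ is $32$.
- If $k_v=1$, then $x_v$ is within $O(U\rho)$ of the plane $x_2=x_3$ or the plane $x_1=x_2$. The projections of $\xi$ on these planes are $x^+$ and $x^-$, each at squared distance $8$. Hence $|x_v-\xi|^2\ge8+d_v^2-O(U\rho)$.

This proves (4.5).

Formula (4.4) holds for edges with no irregular end. For each of the at most $5N_1$ other edges, $\mathcal E_e\ge0\ge\ell^2(\beta_e+4\sigma_v\sigma_w)-12\ell^2$. Also $\sum_e\sigma_v\sigma_w=|\mathsf E|-2\,\mathrm{cut}(\sigma)$. Put

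$$H=\mathcal E+16\ell^3\sum_vk_v,\qquad H_0=24N\ell^3+\ell^2\Big(\sum_e\beta_e+4|\mathsf E|-8\,\mathrm{cut}^*\Big).$$

Adding the bounds for vertices and edges gives

$$
H\ge H_0+8\ell^2(\mathrm{cut}^*-\mathrm{cut}(\sigma))+(\ell^{5/2}-60\ell^2)N_1-o(N\ell^2).
$$

Thus $H\ge H_0+7\zeta N\ell^2$, for large $N$, on the event $\mathcal B$ that the conclusion of the lemma fails.

The mass of a cell is at most $V=1-e^{-W}$, where $W$ is the increment of $Y$ over it. Under the prior these variables are independent, and for a short cell $P(V>\rho)\le C_0\delta/\rho$ by (4.1). Therefore

$$
E[e^{-\mathcal E};\mathcal B]\le e^{-H_0-7\zeta N\ell^2}\big(1+e^{16\ell^3}C_0\delta/\rho\big)^{2N}=e^{-H_0-7\zeta N\ell^2+O(N\ell)}.\tag{4.6}
$$

We next bound $Ee^{-\mathcal E}$ from below. For a cell of length $h\le N^{-4}$, condition (4.1) and Markov's inequality give $P(W\le\rho)\ge\frac12$ for large $N$. Let $0<w\le\log2$. By (4.2), $W$ is in law the sum of a compound Poisson variable with Lévy measure $c_0h\,dz$ on $[w,w+\rho]$ and an independent nonnegative remainder. Requiring exactly one Poisson jump, and a remainder of at most $\rho$, gives

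$$
P(w\le W\le w+2\rho)\ge\tfrac12c_0h\rho\,e^{-c_0h\rho}.\tag{4.7}
$$

Let $\sigma^*$ be a maximal cut. The equations $x_v=x^{\sigma_v^*}$ prescribe nondecreasing values of $F$, all in $(0,\frac12]$, at the $3N$ times. So they prescribe increments $w_i\in[0,\log2]$ of $Y$ over the $3N$ cells that end at these times. Exactly one short cell of each vertex has $w_i>0$.

By (4.7) and independence, the event that $w_i\le W_i\le w_i+2\rho$ for all these cells has prior probability at least $\delta^Ne^{-O(N\ell)}$. On this event each $x_v$ is within $O(NU\rho)=O(\ell/N)$ of $x^{\sigma^*_v}$. Then (4.3) and (4.4) give $\mathcal E=H_0-16N\ell^3+o(N\ell^2)$. Consequently

$$Ee^{-\mathcal E}\ge e^{-H_0-o(N\ell^2)}.$$

Dividing (4.6) by this bound proves the lemma. ∎

**Proof of Theorem 3.** Suppose we know the cells containing $m'=\ell U^2$ further observations from $F$, and let $\hat F$ be their empirical distribution function. By the Dvoretzky–Kiefer–Wolfowitz inequality [7, 18], $\sup|\hat F-F|\le1/U$ with probability at least $1-2e^{-2\ell}$. The sign $\hat\sigma_v$ of $\hat F(t_{v2})-c_v$ then equals $\sigma_v$ at every vertex that is not irregular.

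By Lemma 3, $\mathrm{cut}(\hat\sigma)\ge\mathrm{cut}^*-6\zeta N$ with probability tending to one. If $6\zeta<\frac52(\chi_1-\chi_0)$, this distinguishes the two classes of graphs. It remains to simulate the further observations.

With an algorithm for (b), append to the sample $m'$ observations censored to $(0,\infty)$. These leave the posterior unchanged, and the algorithm supplies their cells. The graph is then classified correctly with probability at least $\frac34-o(1)$.

With an algorithm for (a), generate the cells one at a time. The predictive survival function of the next observation is the Bayes estimate given the sample and the cells already generated, all of which are intervals. Estimate it at the $3N$ times, taking medians of $O(\ell)$ repetitions so that, with probability tending to one, no estimate used ever errs by more than $1/m$. Truncating the estimates to $[0,1]$ and taking running minima preserves this accuracy. Each cell is then drawn from a law within total variation distance $(3N+1)/m$ of the correct one. The total error is $O(m'N/m)+o(1)=o(1)$.

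In both cases there are polynomially many calls, on samples of size $O(N^3\ell^5)$. We may stop the procedure at one hundred times the bound on its expected running time. The result is a bounded-error algorithm of time $2^{N^{1-\eta}}$, for large $N$, contrary to the hypothesis. The endpoints used have $O(\ell^3)$ digits. ∎

**Remark 2.** Both theorems concern the worst case. The samples of subsection 4.1 have closely clustered inspection times, and Theorem 3 says nothing about typical data. Special patterns can be much easier, as Theorem 1 shows. We have not tried to make the constant in $T(m,\varepsilon)$ small, and we do not claim that the algorithm is competitive at the sample sizes met in practice.

## 5. Application to three processes

The gamma process and the simple homogeneous process of [8] have, over $(a,b]$, the Lévy measures

$$(\gamma(b)-\gamma(a))\,e^{-\tau z}z^{-1}dz\qquad\text{and}\qquad(\gamma(b)-\gamma(a))\,e^{-\tau z}(1-e^{-z})^{-1}dz.$$

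Both densities are at least $(\gamma(b)-\gamma(a))e^{-\tau}$ on $(0,1]$. For both, the left side of (4.1) is at most a constant times $\gamma(b)-\gamma(a)$. Theorem 3 therefore applies when $\gamma(0)=0$ and the difference quotients of $\gamma$ are bounded above and away from zero on some interval $[0,t_0]$.

For the Dirichlet process with continuous parameter $\alpha$, formula (4.2) of [8] gives the Lévy density

$$\frac{e^{-\alpha(\mathbb R)z}\,(e^{\alpha(b)z}-e^{\alpha(a)z})}{z(1-e^{-z})}\ \ge\ e^{-\alpha(\mathbb R)}(\alpha(b)-\alpha(a)),\qquad0<z\le1.$$

The left side of (4.1) equals $(\alpha(b)-\alpha(a))/(\alpha(\mathbb R)-\alpha(a))$. So the same condition on $\alpha$ suffices, after $t_0$ is decreased if necessary. In particular, Theorem 3 covers all three priors in the numerical example of [8].

For the Dirichlet process the upper and lower bounds can be compared in a single model of computation. If the data consist of the $m$ intervals alone, then under $\Pi^*$ the variable $V_i$ has a beta distribution, possibly degenerate, with parameters $\alpha(D_i)$ and

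$$\alpha_i'=\alpha(D_{i+1}\cup\dots\cup D_K)+\#\{j:a_j\ge i\}.$$

Thus

$$\mu_i(k)=\prod_{r=0}^{k-1}\frac{\alpha_i'+r}{\alpha(D_i)+\alpha_i'+r},$$

where $0/0$ is read as $0$. These numbers are rational whenever the $\alpha(D_i)$ are. Theorems 2 and 3 and Remark 1 now give the following.

**Corollary.** *Let the prior be the Dirichlet process whose parameter is Lebesgue measure on $(0,1)$. Let the data be $m$ intervals of positive length in $(0,1)$, and let their endpoints and $t$ be rationals whose length is polynomial in $m$. Then a Turing machine finds the Bayes estimate of $F(t)$ to within $1/m$ in time $\exp\{O(m^{1/3}\log^{5/3}m)\}$. Under the randomized exponential time hypothesis, time $\exp(m^{1/3-\eta})$ does not suffice for any $\eta>0$.*
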